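# Surveillance Evasion with Square-Root Regret from Almost Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Evader repeatedly tries to leave a bounded domain in $\mathbb R^d$ under an unknown surveillance intensity, learning only from its own captures and escapes. Qi, Bindel and Vladimirsky bounded the regret relative to the best path of a fixed graph and left the continuous problem open. We give a polynomial-time algorithm whose regret relative to the best *continuous* path is $O(\sqrt T)$, for every intensity with a Lipschitz gradient and almost every starting point. There is no logarithmic factor in $T$, no nondegeneracy assumption, and no condition on the boundary. Averaged over the starting point, the minimax regret is $\Theta(\sqrt T)$ on every domain. The smoothness exponent is sharp: if the gradient is only Hölder continuous, the averaged minimax regret on a cube grows faster than $T^{3/5}$.

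## 1 INTRODUCTION

Regret guarantees for path planning are usually proved on a finite graph, and they deteriorate as the graph is refined. This limits their value when the motion is continuous. We study this difficulty in the model of Qi et al. (2023). An Evader (E) starts every episode from the same point and follows a path to the boundary. Capture occurs at an unknown, position-dependent rate and ends the episode.

Theorem 1 of that paper concerns a graph with edge set $\mathcal E$ and paths of at most $M$ edges. It bounds the regret over $T$ episodes by
$$O\Big(\sqrt{MT|\mathcal E|\log(T|\mathcal E|)}\Big).$$
Its benchmark is the best path in the graph, so any gap to the continuous optimum adds a term linear in $T$.

We prove the bound $O(\sqrt{TN\log(2N)})$ against the continuous optimum. Here $N$ counts the substantially different nearly optimal paths, and it depends on neither $T$ nor a discretization. The proof has a geometric part and a statistical part. The first shows that $N$ exceeds $\lambda$ on at most a fraction $C/\lambda$ of the starting points, uniformly over intensities. The second shows that an infinite-dimensional tube of nearly optimal paths can be evaluated at the cost of boundedly many bandit arms.

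Section 2 defines $N$. Section 3 describes the learning problem and earlier work. The algorithm is given in Section 4 and the upper and lower bounds in Section 5. Section 6 discusses limitations. The proofs are in the Supplementary Materials.

## 2 NEARLY OPTIMAL PATHS FOR A KNOWN INTENSITY

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be nonempty, bounded and open. Put $r(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$, and choose the unit of length so that $r\le1$. E moves at unit speed. A known isotropic speed $f$ is covered by replacing the intensity $K$ with $K/f$.

For $B\ge2$, let $\mathcal K_B$ be the class of functions $K:\mathbb R^d\to[1/B,B]$ such that $|\nabla K|\le B$ and $\nabla K$ is $B$-Lipschitz. Unless stated otherwise, $C,C_1,C_2,\dots$ denote positive constants depending only on $d$ and $B$.

An absolutely continuous curve $y:[0,1]\to\mathbb R^d$ has cost $\mathcal J(y)=\int_0^1K(y)|y'|\,ds$. It is an *exit path* if it stays in $\Omega$ until it ends on $\partial\Omega$. The value function $u(x)$ is the infimum of $\mathcal J$ over exit paths from $x$, and $u=0$ outside $\Omega$. For every curve $y$,
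$$u(y(0))\le \mathcal J(y)+u(y(1)),\qquad\text{and}\qquad r/B\le u\le Br. \tag{1}$$
In particular, $u$ is $B$-Lipschitz.

For $0<h\le1$, consider the constant-speed exit paths from $x$ of cost at most $u(x)+r(x)h^2$. Let $N_h(x)$ be the largest number of them with pairwise uniform distances at least $r(x)h$. The *effective number of paths* is
$$N(x)=\sup_{0<h\le1}N_h(x)\in[1,\infty].$$
It can be infinite, as it is at the center of a ball with constant $K$.

## 3 EPISODIC PLANNING WITH AN UNKNOWN INTENSITY

E knows $\Omega$, $B$, the starting point $x_0$ and the horizon $T$. In episode $t$ it selects an exit path $y_t$ and is captured along it at rate $K$. It observes the capture time, or the fact that it escaped. The capture probability is $W(y_t)=1-e^{-\mathcal J(y_t)}$, and its infimum is $W_*=1-e^{-u(x_0)}$. Define
$$R_T(K,x_0)=\mathbb E\sum_{t=1}^T\big(\mathcal J(y_t)-u(x_0)\big),\qquad R^c_T(K,x_0)=\mathbb E\sum_{t=1}^T\big(W(y_t)-W_*\big). \tag{2}$$
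The first is the continuous version of the regret in the theorem of Qi et al. The second is the expected number of excess captures. For every exit path,
$$\tfrac12e^{-B}\min\{1,\mathcal J(y)-u(x_0)\}\le W(y)-W_*\le\mathcal J(y)-u(x_0). \tag{3}$$
We prove upper bounds for $R_T$ and lower bounds for $R_T^c$, so each bound holds for both.

### 3.1 Prior work: graphs, kernels and zooming

On a graph, the problem is a combinatorial cascading bandit (Kveton et al., 2015). The variance-aware analysis of Liu et al. (2022, 2023) bounds the excess captures with leading term $O(\sqrt{|\mathcal E|T\log M\log T})$. Sharon and Zhang (2026) give gap-dependent bounds that sum over paths. These results also compete with the best path of the graph. Refining a grid until its bias is $O(T^{-1/2})$ makes $|\mathcal E|$ a power of $T$, and the square-root rate is lost.

Gaussian process semi-bandits exploit correlations between edges (Sandberg et al., 2023). Those bounds are Bayesian, assume uncensored observations, and grow with the information gain of the kernel.

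Zooming methods for bandits on metric spaces adapt to the number of nearly optimal arms (Kleinberg et al., 2008; Bubeck et al., 2011). Our $N$ is a quantity of this kind. In those works, a bound on it is a hypothesis about the instance. Here we prove such a bound for almost every starting point of every instance. The closest analogue in optimization is generic nondegeneracy under linear perturbations (Drusvyatskiy and Lewis, 2011). We know of no earlier square-root bound for continuous evasion with finitely smooth intensities.

## 4 A MODEL-BASED ZOOMING METHOD ON $\Omega$

Let $r_0=r(x_0)$, and change coordinates by $x=x_0+r_0\tilde x$, with $\tilde K(\tilde x)=K(x)$. This preserves $\mathcal K_B$ and $N_h$, and divides $\mathcal J$, $u$ and $r$ by $r_0$. Dropping the tildes, we have $x_0=0$ and $r(0)=1$, while the capture rate per unit length is $r_0K$.

Set $L=3B^2$, $h_0=4B^2$ and $\delta=1/T$. The algorithm uses a constant $C_3$ and a large integer constant $m$, both fixed in Lemma 6. We write $\theta=m^{-1/2}$. We assume that $T$ exceeds a large constant; otherwise E always goes straight to the boundary.

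### 4.1 Routes, cells and labels

The *nodes* are the points $v\in\delta^2\mathbb Z^d$ with $r(v)>2\delta$. Two nodes are joined if their distance is within $\sqrt d\,\delta^2$ of $\delta$. A *route* is a walk from $0$ to a node with $r\le5\delta$ whose number of edges $n$ satisfies $\ell:=n\delta\in[1/2,L]$. It is parametrized on $[0,1]$, with time $1/n$ on each edge. Its approximate cost is
$$g(y)=\ell\, I(y),\qquad I(y)=\int_0^1K(y(s))\,ds .$$
To *run* a curve, E follows it until it reaches $\partial\Omega$. If the curve ends first, E continues straight to a nearest boundary point.

Phase $k=0,1,\dots$ works at scale $h=h_k=2^{-k}h_0$. Partition $\mathbb R^d$ into cubes of side $\theta h$. We use three notions:

- The *cell* of a route is the tuple of cubes containing $y(1/m),y(2/m),\dots,y(1)$.
- Its *label* consists of its cell, its number of edges and its endpoint. The algorithm keeps a list $\mathcal L_k$ with at most one route per label.
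- A *candidate* is a route $y$ that has the same label as some $\bar y\in\mathcal L_k$ and satisfies $\|y'-\bar y'\|_2\le C_3h$.

### 4.2 Local models from censored data

Fix a cell occupied by $\mathcal L_k$. Choose listed routes $y_0,\dots,y_d$ in it so that the endpoint of every listed route in the cell has the form
$$y_0(1)+\sum_{i=1}^dc_i\big(y_i(1)-y_0(1)\big),\qquad |c_i|\le1 .$$
This is a barycentric spanner (Awerbuch and Kleinberg, 2004). To obtain it, fix $y_0$, take a maximum-volume basis among the endpoint differences, and apply Cramer's rule. If their span has dimension below $d$, pad with $y_i=y_0$ and $c_i=0$. For a candidate $y$ in the cell, with the coefficients $c_i$ of its endpoint, the remainder
$$\zeta=y-y_0-\sum_{i=1}^dc_i(y_i-y_0) \tag{4}$$
vanishes at $s=0$ and $s=1$.

The effect of $\zeta$ is learned from the *probes*
$$z_0=y_0,\qquad z_j=y_0+h\,w\,e_j\quad(1\le j\le d),\qquad w(s)=\big(s(1-s)\big)^{3/4},$$
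where the $e_j$ are the coordinate vectors. Let $\sigma=8Bh_0h$. Define $\phi(s)\in L^2[0,1]$ by $\phi(s)=(\mathbf 1_{[0,s]}-s)/w(s)$ for $\sigma\le s\le1-\sigma$, and $\phi(s)=0$ otherwise. On that interval, $\langle\phi(s),\zeta_j'\rangle=\zeta_j(s)/w(s)$. The exponent $3/4$ ensures both
$$w'\in L^2\qquad\text{and}\qquad\int_0^1\|\phi(s)\|^2ds\le\int_0^1\frac{ds}{\sqrt{s(1-s)}}=\pi .$$
The first property bounds the regret of a probe, and the second bounds the estimation variance.

The algorithm estimates the $2d+2$ quantities
$$I_i=I(y_i),\qquad V_j=\int_0^1\phi(s)K(z_j(s))\,ds\qquad(0\le i,j\le d) \tag{5}$$
by running the corresponding curves and using the estimator of Lemma 5. If $\sigma\ge1/2$, it sets $\hat V_j=0$ without running the probes. The model for a candidate is
$$\hat g(y)=\ell\Big[\hat I_0+\sum_{i=1}^dc_i(\hat I_i-\hat I_0)+\frac1h\sum_{j=1}^d\langle\hat V_j-\hat V_0,\zeta_j'\rangle\Big]. \tag{6}$$

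> **Algorithm 1. Alg-Z: zooming with local models**
>
> Let $\mathcal L_0$ contain one route for each phase-0 label that occurs. For $k=0,1,\dots$, until $T$ episodes have been used:
>
> 1. Let $Q_k$ be the number of cells occupied by $\mathcal L_k$.
> 2. In each such cell, estimate each quantity in (5) with accuracy $\eta=\theta h_k^2$ and failure probability $\alpha=\big[(2d+2)Q_k(2+Th_k^4)\big]^{-1}$.
> 3. Call a candidate a *survivor* if its value of $\hat g$ is within $h_k^2/16$ of the minimum over all candidates.
> 4. Form $\mathcal L_{k+1}$ by taking one survivor for each phase-$(k+1)$ label that occurs among the survivors.

The confidence levels follow the elimination scheme of Auer and Ortner (2010).

## 5 REGRET BOUNDS

Measures and integrals over starting points are understood as outer ones.

**Theorem 1.** *For every $K\in\mathcal K_B$, $x_0\in\Omega$ and $T\ge1$, Alg-Z satisfies*
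$$R_T(K,x_0)\le C\sqrt{T\,N(x_0)\log\big(2N(x_0)\big)}, \tag{7}$$
*where*
$$\big|\{x\in\Omega:N(x)>\lambda\}\big|\le C|\Omega|/\lambda\qquad\text{for all }\lambda>0. \tag{8}$$
*Consequently $R_T=O(\sqrt T)$ for almost every $x_0$, and*
$$\sup_{K\in\mathcal K_B}\frac1{|\Omega|}\int_\Omega R_T(K,x_0)\,dx_0\le C\sqrt T. \tag{9}$$
*At every starting point, including those with $N=\infty$, we have $R_T\le CT^{(d+2)/(d+4)}\log(2T)$.*

Alg-Z does not need to know $N$. Restarting it with doubled horizons also removes the need to know $T$. The starting point in (9) stays fixed during the $T$ episodes, so the averaging provides no free exploration.

The rate in (9) is optimal on every domain.

**Theorem 2.** *There is $c>0$, depending only on $\Omega$, such that for all large $T$ and every policy,*
$$\sup_{K\in\mathcal K_2}\int_\Omega R^c_T(K,x_0)\,dx_0\ge c\sqrt T .$$

For $1<\beta<2$, define $\mathcal K^\beta$ like $\mathcal K_2$, but with $|\nabla K(x)-\nabla K(x')|\le2|x-x'|^{\beta-1}$ in place of the Lipschitz condition.

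**Theorem 3.** *Let $\Omega$ be a unit cube and $1<\beta<2$. There is $c=c(d,\beta)>0$ such that for all large $T$ and every policy,*
$$\sup_{K\in\mathcal K^\beta}\int_\Omega R^c_T(K,x_0)\,dx_0\ge c\,T^{\frac{\beta+d-1}{2\beta+d-1}} .$$

This exponent exceeds $(d+1)/(d+3)\ge3/5$ for every $\beta<2$. The optimal exponent therefore drops discontinuously to $1/2$ at $\beta=2$. Below that regularity, optimal paths from an open set of starting points can merge and then branch.

**Computational complexity:** For fixed $d$ and $B$, Alg-Z uses polynomially many operations in $T$. This count assumes exact real arithmetic and elementary functions, with nearest boundary points and the parameter values of captures available at unit cost. The implementation is given at the end of Section B.

## 6 CONCLUSIONS

For intensities with a Lipschitz gradient, the square-root rate known on a fixed graph holds against the continuous optimum from almost every starting point. Neither the averaged rate nor the smoothness exponent can be improved.

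The constants in our proof are large, and we make no claim about performance at practical horizons. The result uses the geometry of $\Omega$ and does not improve the bounds for arbitrary abstract graphs. It also concerns a new algorithm. Whether the Gaussian process method of Qi et al. attains (9) remains open, as does the extension to anisotropic dynamics.

# Supplementary Materials

## A COUNTING NEARLY OPTIMAL PATHS

An *arc* is a pair $(y,\ell)$, where $\ell\in[1/2,L]$ and $y:[0,1]\to\mathbb R^d$ is Lipschitz with $\ell/2\le|y'|\le2\ell$ almost everywhere. For any $y\in H^1$, define its action $F$ and its *excess* $X$ by
$$\begin{aligned}F(y)&=\int_0^1K(y)\frac{|y'|^2+\ell^2}{2\ell}=\mathcal J(y)+\int_0^1K(y)\frac{(|y'|-\ell)^2}{2\ell},\\ X(y)&=F(y)+u(y(1))-u(y(0)).\end{aligned} \tag{10}$$
Perturbations of an arc keep its value of $\ell$. By (1), $X\ge F-\mathcal J\ge0$. Every arc has $X\le5BL\le h_0^2$.

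An arc with $X(y)\le h^2$ has $\mathcal J(y)\le u(y(0))+h^2$. Applying (1) to $y|_{[0,s]}$ gives
$$u(y(s))\ge\mathcal J(y|_{[s,1]})-h^2\ge\frac{1-s}{4B}-h^2 . \tag{11}$$

The first lemma adapts the classical first-variation and semiconcavity computations (Cannarsa and Sinestrari, 2004) to approximate minimizers.

**Lemma 1.** *Each arc $(y,\ell)$ from $x$ has a momentum $p\in\mathbb R^d$, with $|p|\le C$, such that the following hold whenever $X(y)\le h^2$ and $0\le h\le h_0$:*

*(a)* $\big\|K(y)y'/\ell-p-\ell\int_0^{\,\cdot}\nabla K(y)\big\|_2\le Ch$.

*(b)* $u(x+z)\le u(x)+h^2-p\cdot z+C_1|z|^2$ *for all* $z\in\mathbb R^d$.

*(c)* $X(y+\zeta)^{1/2}\le h+\sqrt{C_1}\,\|\zeta'\|_2$ *for all* $\zeta\in H_0^1$.

*Proof.* Put
$$a=\frac{|y'|^2+\ell^2}{2\ell},\qquad P(s)=\frac{K(y(s))y'(s)}\ell-\int_0^sa\nabla K(y),\qquad p=\int_0^1P .$$
Let $\zeta\in H^1$ satisfy $\zeta(1)=0$, so that $\|\zeta\|_\infty\le\|\zeta'\|_2$. The integrand of $F(y+\zeta)$ is $K(y+\zeta)\big[a+y'\cdot\zeta'/\ell+|\zeta'|^2/(2\ell)\big]$. Expanding $K$ and integrating the term $a\nabla K(y)\cdot\zeta$ by parts gives
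$$F(y+\zeta)\le F(y)+\int_0^1P\cdot\zeta'+C_1\|\zeta'\|_2^2 . \tag{12}$$
Taking $\zeta=(1-s)z$ and using $X(y+\zeta)\ge0$ proves (b).

For $\zeta\in H^1_0$, we may replace $P$ by $P-p$ in (12). The choice $\zeta'=-(P-p)/(2C_1)$, together with $X(y+\zeta)\ge0$, gives $\|P-p\|_2\le2\sqrt{C_1}\,h$. Substituting this bound into (12) proves (c).

Finally, $F-\mathcal J\le h^2$ implies $\|a-\ell\|_2\le\frac32\big\||y'|-\ell\big\|_2\le Ch$. Together with the bound on $P-p$, this proves (a). ∎

**Lemma 2.** *Let $(y,\ell)$ and $(\tilde y,\tilde\ell)$ be arcs from $x$ with momenta $p$ and $\tilde p$. Suppose that $h\le h_0$ and that $X(y)$, $X(\tilde y)$, $u(y(1))$ and $u(\tilde y(1))$ are all at most $h^2$. Then:*

*(a)* $\|y'-\tilde y'\|_2\le C_2\big(h+\|y-\tilde y\|_\infty\big)$.

*(b)* $\|y-\tilde y\|_\infty\le C\big(h+|p-\tilde p|\big)$.

*Proof.* (a) Let $\Delta=h+\|y-\tilde y\|_\infty$. We have $|F(y)-u(x)|\le h^2$ and $|F(y)-\ell I(y)|\le B\|a-\ell\|_2\le Ch$, and likewise for $\tilde y$. Since $|I(y)-I(\tilde y)|\le B\Delta$ and $I\ge1/B$, it follows that $|\ell-\tilde\ell|\le C\Delta$.

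Solving Lemma 1(a) for the two derivatives and subtracting, we get
$$y'-\tilde y'=\frac{\ell}{K(y)}(p-\tilde p)+e,\qquad\|e\|_2\le C\Delta .$$
The integral of the left side has norm at most $\Delta$. Hence $|p-\tilde p|\le C\Delta$, and (a) follows.

(b) Now let $\Delta=h+|p-\tilde p|$, and assume $\ell\le\tilde\ell$. Put $Y(t)=y(t/\ell)$ and $\Pi(t)=p+\int_0^t\nabla K(Y)$. By Lemma 1(a),
$$Y'=\Pi/K(Y)+e,\qquad\Pi'=\nabla K(Y),\qquad\|e\|_1\le Ch,\qquad|\Pi|\le C .$$
The same holds for $\tilde Y(t)=\tilde y(t/\tilde\ell)$. Since $\nabla K$ and $1/K$ are Lipschitz, Gronwall's inequality gives $|Y-\tilde Y|\le C\Delta$ on $[0,\ell]$.

In particular, $u(\tilde Y(\ell))\le h^2+C\Delta$. Applying (11) to $\tilde y$ at $s=\ell/\tilde\ell$ gives $\tilde\ell-\ell\le C\Delta$. Therefore
$$|y(s)-\tilde y(s)|\le|Y(\ell s)-\tilde Y(\ell s)|+2(\tilde\ell-\ell)\le C\Delta .\qquad∎$$

It remains to count momenta. We use the contact-set method of Alexandrov, Bakelman and Pucci (see Caffarelli and Cabré, 1995). Write $D(x,h)$ for an open ball. The Hardy–Littlewood inequality states that, for a finite Borel measure $\mu$,
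$$\Big|\Big\{x:\sup_{h>0}h^{-d}\mu(D(x,h))>\lambda\Big\}\Big|\le C_d\,\mu(\mathbb R^d)/\lambda .$$

**Lemma 3.** *Inequality (8) holds, and $N_h(x)\le Ch^{-d}$ for all $x\in\Omega$ and $h\le1$.*

*Proof.* Fix $b\in\Omega$ and rescale as in Section 4, so that $b=0$ and $r(0)=1$. Let $|x|<1/2$, so that $1/2\le r(x)\le3/2$. A path counted in $N_h(x)$ has length between $1/2$ and $\frac32B(B+1)\le L$. Taking $\ell$ to be its length makes it an arc of excess at most $(2h)^2$.

The function
$$\Phi(q)=\max_{z\in\mathbb R^d}\big[u(z)-(C_1+1)|z|^2+q\cdot z\big]$$
is finite and convex, and each maximizer is a subgradient. Thus the maximizer equals $\nabla\Phi(q)$ for almost every $q$. For a large constant $C'$, define
$$\mu(A)=\big|\{q:|q|\le C',\ \nabla\Phi(q)\in A\}\big| .$$
This measure has mass at most $C$ and does not depend on $x$ or $h$.

Let $p$ be the momentum of a counted path, and let $q=p+2(C_1+1)x+v$ with $|v|<h$. Then $|q|\le C'$. By Lemma 1(b), the bracket defining $\Phi(q)$ at $x+z$, minus its value at $x$, is at most
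$$4h^2+h|z|-|z|^2 .$$
This is negative for $|z|\ge3h$, so every maximizer lies in $D(x,3h)$.

Take any finite family of paths as in the definition of $N_h(x)$. Select a maximal subfamily whose momenta are $2h$-separated, and let $n$ be its size. The corresponding balls of values $q$ are disjoint, so $nh^d\le C\mu(D(x,3h))$.

By Lemma 2, each path of the family differs from a selected path by $h\xi$, where $\xi(0)=0$ and $\|\xi'\|_2\le C$. By the Arzelà–Ascoli theorem, the set of all such $\xi$ contains at most $C$ functions with pairwise uniform distances at least $1/2$. Hence
$$N_h(x)\le Ch^{-d}\mu(D(x,3h)). \tag{13}$$
Taking $x=b$ proves the second claim.

In the original coordinates, (13) and the maximal inequality give
$$\big|\{N>\lambda\}\cap D(b,r(b)/2)\big|\le Cr(b)^d/\lambda .$$
By Vitali's covering lemma, there are disjoint balls $D(b_i,r(b_i)/10)\subset\Omega$ such that the balls $D(b_i,r(b_i)/2)$ cover $\Omega$. Summing over $i$ proves (8). ∎

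## B PROOF OF THE UPPER BOUND FOR Alg-Z

We use the coordinates of Section 4. Every route is an arc contained in $\Omega$, with $\big||y'|-\ell\big|\le C\delta$ and $u(y(1))\le5B\delta$.

**Lemma 4.** *Routes exist. If $y_*$ minimizes $g$ over routes, then every route satisfies*
$$\big|X(y)-\big(g(y)-g(y_*)\big)\big|\le C\delta . \tag{14}$$

*Proof.* By (10), $|X(y)-g(y)+u(0)|\le C\delta$. Since $X\ge0$, it suffices to find a route with $g\le u(0)+C\delta$.

Take an exit path of cost at most $u(0)+\delta$. Its length is at most $L$. Put $v_0=0$, and let $v_{i+1}$ be the first point after $v_i$ at distance $\delta$ from $v_i$. Stop at the first $n$ with $r(v_n)\le4\delta$. Then $r(v_i)>3\delta$ for all $i\le n$, and $1-4\delta\le n\delta\le L$. Rounding the $v_i$ to $\delta^2\mathbb Z^d$ therefore gives a route.

The portion of the path from $v_i$ to $v_{i+1}$ costs at least $\delta(K(v_i)-B\delta)$. The corresponding edge contributes at most $\delta(K(v_i)+2B\delta)$ to $g$. Summing over $i$ completes the proof. ∎

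The next estimator is of Nelson–Aalen type (Aalen, 1978). Its confidence is amplified by the majority device of Nemirovski and Yudin (1983).

**Lemma 5.** *Let $z:[0,b]\to\Omega$, $b\le1$, be a curve from $0$ of length at most $2L+h_0$. Let $\phi$ be a known function with values in a separable Hilbert space. Assume that $\int\|\phi\|^2\le4$ and that $\phi=0$ wherever $|z'|<1/8$. For $0<\eta\le1$ and $0<\alpha\le1/2$, the vector $V=\int_0^b\phi(s)K(z(s))\,ds$ can be estimated within $\eta$ with probability at least $1-\alpha$. The number of episodes used is between $\eta^{-2}$ and $Cr_0^{-1}\eta^{-2}\log(1/\alpha)$.*

*Proof.* The survival function satisfies
$$S(s)=\exp\Big(-r_0\int_0^sK(z)|z'|\Big)\ge s_0:=e^{-B(2L+h_0)} .$$
The parameter value at capture has density $r_0K(z)|z'|S$ on $[0,b]$.

Consider $n$ episodes that begin along $z$. If episode $i$ ends in capture at $\tau_i\le b$, put $Z_i=\phi(\tau_i)/(r_0|z'(\tau_i)|)$. Otherwise put $Z_i=0$ and $\tau_i=b$. Then
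$$\mathbb E\big[Z_i/S(\tau_i)\big]=V,\qquad\mathbb E\|Z_i\|^2\le32B/r_0 .$$

Let $\hat S$ be the maximum of $s_0$ and the empirical survival function. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb P(\|\hat S-S\|_\infty>t)\le2e^{-2nt^2}$. Hence $\mathbb E\|\hat S-S\|_\infty^2\le1/n$. The estimate $\tilde V=n^{-1}\sum_iZ_i/\hat S(\tau_i)$ satisfies
$$\|\tilde V-V\|\le\Big\|\frac1n\sum_i\frac{Z_i}{S(\tau_i)}-V\Big\|+\frac{\|\hat S-S\|_\infty}{s_0^2}\cdot\frac1n\sum_i\|Z_i\| .$$
Independence for the first term and Cauchy–Schwarz for the second give $\mathbb E\|\tilde V-V\|\le C(r_0n)^{-1/2}$. With $n=\lceil Cr_0^{-1}\eta^{-2}\rceil$, the error is at most $\eta/3$ with probability at least $3/4$.

Repeat this $\lceil8\log(1/\alpha)\rceil$ times. By Hoeffding's inequality, with probability at least $1-\alpha$, more than half of the estimates are within $\eta/3$ of $V$. Output an estimate that lies within $2\eta/3$ of more than half of them, or $0$ if there is none. On the stated event such an estimate exists, and its error is at most $\eta$. ∎

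For the scalars $I_i$, this lemma is applied with $\phi\equiv1$.

We require $\theta h_0^2\le1$. If phase $k\ge1$ starts, then phase $k-1$ was completed, so $T\ge(4\theta h_k^2)^{-2}$. Therefore every phase that starts satisfies
$$\delta\le16\,\theta h_k^2 . \tag{15}$$
For $k=0$, this holds because $T$ is large.

Call a phase *accurate* if all its estimates have error at most $\theta h_k^2$. Fix a minimizer $y_*$, and consider the property

> $(H_k)$: every route in $\mathcal L_k$ has excess at most $h_k^2$, and one of them has the same phase-$k$ label as $y_*$.

Property $(H_0)$ holds by construction.

**Lemma 6.** *Let $C_3=4C_2$, and let $m$ be a sufficiently large constant. Given any history for which $(H_k)$ holds, the probability that phase $k$ is completed and inaccurate is at most $1/(2+Th_k^4)$. If it is completed and accurate, then $(H_{k+1})$ holds.*

*Proof.* Write $h=h_k$. The constants in this proof do not depend on $\theta$.

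*Size of a cell.* Two routes in one cell differ by at most $\sqrt d\,\theta h$ at each time $j/m$. By Cauchy–Schwarz,
$$\|y-\tilde y\|_\infty\le\sqrt d\,\theta h+\theta\|y'-\tilde y'\|_2 . \tag{16}$$
Suppose both have excess at most $h^2$. For small $\theta$, (15) gives $5B\delta\le h^2$, so Lemma 2(a) applies. Combining it with (16) gives $\|y'-\tilde y'\|_2\le4C_2h$, provided $\theta\le\min\{d^{-1/2},1/(2C_2)\}$.

By (14) and (15), $X(y_*)\le h^2$. Hence $y_*$ is a candidate. Moreover, every candidate $y$ in the cell of $y_0$ satisfies $\|y'-y_0'\|_2\le2C_3h$. By (4) and (16),
$$\|y-y_0\|_\infty\le C\theta h,\qquad\|\zeta\|_\infty\le C\theta h,\qquad\|\zeta'\|_2\le Ch . \tag{17}$$

*Validity of the probes.* Suppose $\sigma<1/2$. For $s\le1-\sigma$, (1) and (11) give
$$r(y_0(s))\ge(2h_0h-h^2)/B>h .$$
So each $z_j$ stays in $\Omega$ on $[0,1-\sigma]$. Its length is at most $2L+h\|w'\|_1\le2L+h_0$. On $[\sigma,1-\sigma]$ we have $h|w'|\le h/\sigma\le1/8$ and $|y_0'|\ge1/4$, so $|z_j'|\ge1/8$. Thus Lemma 5 applies, and a union bound proves the probability claim.

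*Error of the model.* Taylor's formula for $y$ and the $y_i$, together with (4) and (17), gives
$$I(y)=I_0+\sum_ic_i(I_i-I_0)+\int_0^1\nabla K(y_0)\cdot\zeta+O(\theta^2h^2).$$
Also,
$$\frac1h\langle V_j-V_0,\zeta_j'\rangle=\int_{[\sigma,1-\sigma]}\frac{K(y_0+hwe_j)-K(y_0)}{hw}\,\zeta_j=\int_0^1\partial_jK(y_0)\,\zeta_j+O\big((h+\sigma)\|\zeta\|_\infty\big).$$
This remains true when $\sigma\ge1/2$, and the last error is $O(\theta h^2)$. In an accurate phase, (17) shows that replacing the quantities (5) by their estimates adds a further $O(\theta h^2)$. For small $\theta$, we conclude that $|\hat g-g|\le h^2/32$ for all candidates simultaneously.

It follows that $y_*$ survives, and that every survivor has $g\le g(y_*)+h^2/8$. By (14) and (15), every survivor has excess at most $h^2/8+C\theta h^2\le h^2/4$. This is $(H_{k+1})$. ∎

From now on $\theta$ is fixed, and constants may depend on it.

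**Lemma 7.** *Suppose phase $k$ starts and $(H_k)$ holds. Then:*

*(a)* $Q_k\le C\bar N_k$, *where* $\bar N_k=\min\{N(x_0),(h_0/h_k)^d\}$.

*(b) Every episode in phase $k$ or later has regret at most $Cr_0h_k^2$ in the original units, whatever is observed.*

*Proof.* (a) Write $h=h_k$. If $h\ge1/2$, the total number of cells is bounded, because all routes stay within distance $2L$ of $0$.

Otherwise, append the final straight segment to each listed route and reparametrize it at constant speed. This moves it by at most $C\delta\le Ch$ in the uniform norm. The result is an exit path of cost at most $u(0)+h^2+5B\delta\le u(0)+(2h)^2$. A maximal $2h$-separated subfamily of these paths has at most $N_{2h}(x_0)$ members. So the listed routes lie in $N_{2h}(x_0)$ uniform balls of radius $Ch$. Each ball meets at most $(C/\theta)^{dm}$ cells. Lemma 3 now gives (a).

(b) Every route of $\mathcal L_{i+1}$ has the same $\ell$ and the same endpoint as some route of $\mathcal L_i$, and their derivatives differ by at most $C_3h_i$ in $L^2$. By Lemma 1(c), all routes listed in phase $k$ or later satisfy
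$$X^{1/2}\le h_k+C\sum_{i\ge k}h_i\le Ch_k .$$
Since $w\in H_0^1$, the same bound holds for their probes. Running any of these curves costs at most $u(0)+X+5B\delta\le u(0)+Ch_k^2$. Returning to the original units multiplies the regret by $r_0$. ∎

**Proof of Theorem 1.** If all phases before $k$ were accurate, then $(H_k)$ holds. By Lemmas 5 and 7(a), phase $k$ then has at most
$$\min\Big\{T,\ Cr_0^{-1}\bar N_kh_k^{-4}\log\big(\bar N_k(2+Th_k^4)\big)\Big\}$$
episodes. By Lemma 7(b), each has regret at most $Cr_0h_k^2$.

By Lemma 6, phase $k$ is the first inaccurate one with probability at most $1/(2+Th_k^4)$. In that case, Lemma 7(b) bounds all later regret by $CTh_k^2$. The expected contribution of these events is at most
$$C\sum_k\min\{Th_k^2,h_k^{-2}\}\le C\sqrt T .$$
Since $r_0\le1$, we obtain
$$R_T\le C\sqrt T+C\sum_{k\ge0}\min\Big\{Th_k^2,\ \bar N_kh_k^{-2}\log\big(\bar N_k(2+Th_k^4)\big)\Big\}. \tag{18}$$

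Suppose $N=N(x_0)<\infty$, and set $h_*^4=N\log(2N)/T$. The terms with $h_k\le h_*$ sum to at most $CTh_*^2$. For $h_k>h_*$, the logarithm in (18) is at most $C\log(2N)+4\log(h_k/h_*)$. These terms sum to at most $CNh_*^{-2}\log(2N)$. Both sums are $O(\sqrt{TN\log(2N)})$, which proves (7).

Lemma 3 gives (8). Hence $N<\infty$ almost everywhere and $\int_\Omega N^{2/3}\le C|\Omega|$. Since $\sqrt{N\log(2N)}\le CN^{2/3}$, this proves (9).

For an arbitrary starting point, use $\bar N_k\le Ch_k^{-d}$ in (18) and split the sum at $h_k=T^{-1/(d+4)}$. This gives the last claim. ∎

**Implementation:** By (15), there are $O(\log T)$ phases, each with polynomially many labels. The spanners can be found by enumeration.

Fix $\bar y\in\mathcal L_k$ and a phase-$(k+1)$ label. Steps 3 and 4 require the minimum of $\hat g$ over the corresponding candidates. For these, $n$ and the endpoint are fixed, so (6) is a constant plus a sum over the $n$ edges. Each cube constraint concerns a single edge. The quantity $\|y'-\bar y'\|_2^2/(n\delta^4)$ is a sum over edges of nonnegative integers of size $O(T^2)$. Dynamic programming over the step, the current node and the partial sum of these integers therefore finds the minimum in polynomial time. The same recursion without costs constructs $\mathcal L_0$.

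## C PROOFS OF THE LOWER BOUNDS

We return to the original coordinates. Constants in this section may depend on $\Omega$ and $\beta$. Fix a smooth function $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

Let $K$ and $\tilde K$ take values in $[1/2,2]$. Along a unit-speed path $y$ with survival function $S_K$, the laws of one observation satisfy
$$\mathrm{KL}=\int S_K(t)\Big(K\log\frac K{\tilde K}-K+\tilde K\Big)(y(t))\,dt\le2\int e^{-t/2}(K-\tilde K)^2(y(t))\,dt . \tag{19}$$
By the chain rule, the divergence over $T$ episodes is the expected sum of these terms.

**Proof of Theorem 2.** Let $h=T^{-1/4}$.

*Disjoint tubes.* Choose $\rho>0$ such that $r>\rho$ on some ball. Every line through this ball contains a point with $r=\rho$. A grid of parallel lines therefore gives at least $ch^{1-d}$ points $a_i$ with $r(a_i)=\rho$ and mutual distances at least $24h$.

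Let $b_i$ be a nearest boundary point to $a_i$, and put $a_i(t)=(1-t)a_i+tb_i$. Then $r(a_i(t))=(1-t)\rho$. The nearest-point property gives $(a_i-a_j)\cdot(b_i-b_j)\ge0$. Hence $|a_i(t)-a_j(t)|\ge6h$ for $i\ne j$ and $t\le3/4$. Since $r$ is 1-Lipschitz,
$$|a_j(t)-a_j(t')|=\rho|t-t'|\le|a_i(t)-a_j(t')| .$$
The triangle inequality now gives $|a_i(t)-a_j(t')|\ge3h$ for $t,t'\le3/4$. Thus the tubes
$$\{a_i(t)+v:\ 0\le t\le3/4,\ v\perp b_i-a_i,\ |v|\le h\}$$
are disjoint. For large $T$ they lie in $\Omega$.

*Two intensities.* Fix unit vectors $\nu_i\perp b_i-a_i$ and a nonzero smooth function $\chi$ with values in $[0,1]$ and support in $(1/2,2/3)$. Define
$$\psi(a_i(t)+v)=h\,\chi(t)\,\varphi(|v|/h)\,\nu_i\cdot v$$
on the tubes, and $\psi=0$ elsewhere. Then $|\psi|\le h^2$, and the first two derivatives of $\psi$ are bounded independently of $h$. For a small constant $\kappa\le1/8$, both $K_\pm=1\pm\kappa\psi$ belong to $\mathcal K_2$.

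Let $x_0=a_i(t)+v$ with $t\in[1/8,1/4]$ and $|v|\le\varepsilon h$, where $\varepsilon\le1/2$ is a constant chosen below. Then
$$r(x_0)\ge\rho-|x_0-a_i|\ge(1-t)\rho-C\varepsilon^2h^2 .$$
Consider the polygon with vertices
$$x_0,\qquad a_i(1/2)\mp\varepsilon h\nu_i,\qquad a_i(3/4)\mp\varepsilon h\nu_i,\qquad b_i .$$
Its length is at most $(1-t)\rho+C\varepsilon^2h^2$. The function $\psi$ vanishes on its first leg. It also vanishes on the last leg, where $r\le\rho/4+h$, because $r\ge\rho/3-h$ on the support of $\psi$. On the middle leg, $\psi$ integrates to $\mp\varepsilon h^2\rho\int\chi$. For small $\varepsilon$, the two value functions therefore satisfy
$$u_\pm(x_0)\le r(x_0)+C\varepsilon^2h^2-\kappa\varepsilon h^2\rho\int\chi\le r(x_0)-ch^2 .$$

*Testing.* Every exit path from $x_0$ has $\mathcal J_++\mathcal J_-\ge2r(x_0)$, since this sum is twice its length. So every path is suboptimal by at least $ch^2$ for one of the two intensities.

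By (19), the divergence between the two laws of the whole history is at most $16\kappa^2Th^4\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Together with (3), this gives
$$R_T^c(K_+,x_0)+R_T^c(K_-,x_0)\ge cTh^2=c\sqrt T .$$
The starting points considered have total measure at least $ch^{1-d}(\varepsilon h)^{d-1}$, which is a positive constant. Integration completes the proof. ∎

The last proof uses the fact that geodesics can branch below $C^{1,1}$ regularity (Hartman and Wintner, 1951; see Sämann and Steinbauer, 2017). Its testing step is the standard argument of Auer et al. (2002).

**Proof of Theorem 3.** Write $\Omega=(0,1)\times(-\frac12,\frac12)^{d-1}$, with coordinates $(t,v)$.

*An intensity whose optimal paths merge and branch.* Put $\gamma=1+\beta/2\in(\beta,2)$ and $\omega(v)=|v|^\gamma\varphi(|v|)$. Let $a(t)$ be smooth, negative on $(0.1,0.2)$, positive on $(0.2,0.3)$, and zero elsewhere. For a small constant $\kappa>0$, define
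$$U=t+\kappa a(t)\omega(v),\qquad K_0=|\nabla U|=\sqrt{(1+\kappa a'\omega)^2+\kappa^2a^2|\nabla\omega|^2}.$$
Near $v=0$ we have $|\nabla\omega|^2=\gamma^2|v|^\beta$. Hence $K_0-1$ has $C^{1,\beta-1}$ norm $O(\kappa)$.

Solutions of $v'=\kappa a\nabla\omega/(1+\kappa a'\omega)$ give curves $(t,v(t))$ tangent to $\nabla U$. The $K_0$-cost of such a curve equals the increment of $U$. While $0<|v|\le1/2$,
$$\frac d{dt}|v|^{2-\gamma}=\frac{(2-\gamma)\gamma\kappa\,a(t)}{1+\kappa a'\omega}.$$
Choose a sufficiently small constant $\rho\le0.05$. A solution started with $|v|\le\rho$ at $t=0$ reaches the axis $v=0$ by $t=0.2$. So does a solution started with $|v|\le\rho$ at some $t\ge0.3$ and followed backward. The axis is itself a solution.

Let $x_0=(t_0,v_0)$, with $0.3\le t_0\le0.35$ and $|v_0|\le\rho$. By gluing these solutions, we obtain for every $|\bar v|\le\rho$ an exit path from $x_0$ of cost $t_0$ that follows the line $v=\bar v$ for $t\le0.1$.

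No exit path costs less. A path to the face $t=0$ costs at least the drop in $U$, which is $t_0$. A path to any other face has length at least $0.45$, and $K_0\ge0.9$ for small $\kappa$.

*Perturbations.* Choose $n\ge ch^{1-d}$ points $v_1,\dots,v_n$ with $|v_i|\le\rho$ and mutual distances at least $2h$. Let $\chi$ be a nonzero smooth function with values in $[0,1]$ and support in $(0,0.1)$. Set
$$\psi_i=\kappa h^\beta\chi(t)\varphi(|v-v_i|/h),\qquad K_i=K_0-\psi_i,\qquad\epsilon=\kappa h^\beta\int\chi .$$
For small $\kappa$ and all $h\le1$, we have $K_i\in\mathcal K^\beta$. The glued paths show that $u_i(x_0)\le t_0-\epsilon$.

Call a path *$i$-good* if $\mathcal J_i\le u_i(x_0)+\epsilon/2$. Such a path has length at most $1$, and the integral of $\psi_i$ along it is $\mathcal J_0-\mathcal J_i\ge\epsilon/2$. Since $\sum_i\psi_i\le\kappa h^\beta$, any one path is $i$-good for at most $C$ indices.

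*Testing.* Let $\mathbb P_i$ be the law of the history under $K_i$, and let $T_i$ count the episodes with an $i$-good path. Then $\sum_iT_i\le CT$. By (19), $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4Th^{2\beta}$. Pinsker's and Jensen's inequalities give
$$\frac1n\sum_{i=1}^n\frac{\mathbb E_iT_i}{T}\le\frac Cn+\sqrt{\frac{2Th^{2\beta}}n}.$$
Take $h=c'T^{-1/(2\beta+d-1)}$ with $c'$ small. For large $T$, the right side is at most $1/2$. By (3),
$$\frac1n\sum_{i=1}^nR_T^c(K_i,x_0)\ge cT\epsilon\ge c\,T^{\frac{\beta+d-1}{2\beta+d-1}} .$$
The intensities $K_i$ do not depend on $x_0$. Integrating over the cylinder of starting points and choosing the worst index $i$ proves the theorem. ∎
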